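\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\rhomax}{\rho_{\mathsf{max}}}

\begin{document}

\title{A Short Proof of the Local Spectrum of Gradient Descent-Ascent
for Kernel Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are usually trained by gradient
descent-ascent (GDA), whose behavior near an equilibrium is governed by the
spectrum of a Jacobian. Becker, Pandit, Rangan and Fletcher found this spectrum
for a kernel discriminator under the \textit{isolated points model}, by
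evaluating a block determinant. We give a shorter, self-contained proof of
their theorem. After linearization, the players interact only through the slope
of the discriminator at the true point and the mean of the generated points.
These two quantities evolve by a $2\times2$ matrix, and all other components
are simply rescaled. The argument treats any number of generated points at once
and applies to infinite-dimensional discriminators. It also identifies the mode
behind each eigenvalue. Finally, we correct the accompanying step size
criterion in the case of one generated point.
\end{abstract}

\thispagestyle{plain}
\pagestyle{plain}

\section{Introduction}

A generative model learns to produce new samples that resemble a given dataset.
Generative Adversarial Networks (GANs) \cite{goodfellow} pose this task as a
game: a \emph{generator} proposes samples, and a \emph{discriminator} tries to
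separate them from the data. When both players take gradient steps, each is
optimizing a moving objective, and training may converge, oscillate or diverge
depending on the hyperparameters.

Exactly solvable models help to explain this dependence. One such model has
point masses for the two distributions and a kernel method for the
discriminator. Becker, Pandit, Rangan and Fletcher
\cite[Theorem~1]{becker2023} showed that, when generated points of equal mass
sit on an isolated true point, the Jacobian of gradient descent-ascent (GDA)
has at most four distinct eigenvalues, all in closed form. In this work we
obtain their theorem from a single change of coordinates.

\subsection{Prior Work on Linearized GANs and Main Contributions}

Local analysis of GAN training through the Jacobian was developed in
\cite{nagarajan,mescheder}. The Dirac-GAN of \cite{mescheder} has just two
state variables, the slope of a linear discriminator and the position of one
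generated point. With regularization it becomes a damped oscillator
\cite{xu,durr}. The isolated points model of \cite{becker2022} admits kernel
discriminators and several generated points per true point.

The only earlier proof of the theorem that we know is the one in
\cite{becker2023}. It starts from \cite[Lemma~4]{becker2022}, which reduces the
characteristic polynomial of the Jacobian to the determinant of a block matrix
polynomial. It then evaluates the blocks for the RBF kernel and treats one and
several generated points separately. The second case uses Silvester's theorem
on commuting blocks \cite{silvester} and the matrix determinant lemma.

We replace all of these steps, including the imported lemma, by one
observation: \emph{the slope of the discriminator and the mean of the generated
points form a damped Dirac-GAN, and nothing else is coupled.} What is left is
to compute the trace and determinant of a $2\times2$ matrix. Since no
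characteristic polynomial of the full system is formed, the feature space may
be infinite-dimensional, as it is for the RBF kernel.

The general device is classical. Reduction to $2\times2$ blocks along singular
vectors is standard for saddle point matrices \cite{fischer} and for bilinear
games (see, e.g., \cite[Sec.~4.5]{xue}). It is also remarked in
\cite{becker2022} that the mean of the generated points can converge while
other modes are unstable. Our contribution is the explicit splitting for this
model and the proof it gives. The model and the eigenvalue formula are due to
\cite{becker2022,becker2023}.

\section{Model}\label{sec:model}

We recall the setting of \cite{becker2023} and keep its notation.

\subsection{Target and Generated Distributions}

The target distribution places masses $p_i>0$ at true points $x_i\in\Real^d$,
$1\le i\le N_r$. The generated distribution places fixed masses $\pt_j>0$ at
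points $\xt_j\in\Real^d$, $1\le j\le N_g$. The generator controls the locations
$\Xt=(\xt_j)_j$.

\subsection{Kernel Discriminator and Minimax Formulation}

The discriminator $f$ ranges over the reproducing kernel Hilbert space
$\Hilbert$ of a positive definite kernel $K$ on $\Real^d$, so that
$f(x)=\langle f,K(\cdot,x)\rangle$. For a regularization parameter $\lambda>0$,
the discriminator maximizes and the generator minimizes
\begin{equation}
 \mathsf{L}(f,\Xt)=\sum_i p_if(x_i)-\sum_j\pt_jf(\xt_j)
 -\frac{\lambda}{2}\|f\|_\Hilbert^2 .
\end{equation}

\subsection{Training Dynamics of Gradient Descent Ascent}

The players move simultaneously, with step sizes $\eta_d,\eta_g>0$:
\begin{subequations}\label{eq:gda}
\begin{align}
 f^{t+1}&=f^t+\eta_d\nabla_f\mathsf{L}(f^t,\Xt^t),\\
 \Xt^{t+1}&=\Xt^t-\eta_g\nabla_{\Xt}\mathsf{L}(f^t,\Xt^t).
\end{align}
\end{subequations}

\section{Local Convergence around True Samples}

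\subsection{Assumptions on the kernel function}

As in \cite{becker2023}, the kernel is smooth, and there is a \emph{kernel
width} $\sigma>0$ such that, at $x=x'=x_i$,
\begin{equation}\label{eq:kernel}
 \frac{\partial K}{\partial x}=0,\qquad
 -\frac{\partial^2K}{\partial x^2}
 =\frac{\partial^2K}{\partial x\,\partial x'}=\frac{1}{\sigma^2}I_d .
\end{equation}
The RBF kernel $\exp(-\|x-x'\|^2/2\sigma^2)$ is an example.

\subsection{Isolated Points Model}

Each $x_i$ has an open neighborhood $V_i$, the kernel vanishes on
$V_i\times V_l$ for $i\ne l$, and each generated point stays in one of these
regions. Let $\mathcal N_i$ index the generated points in $V_i$, and let
$\Hilbert_i$ be the closed span of $\{K(\cdot,x):x\in V_i\}$. The spaces
$\Hilbert_i$ are mutually orthogonal, and the projection $f_i$ of $f$ onto
$\Hilbert_i$ agrees with $f$ on $V_i$. Projecting \eqref{eq:gda} gives the
dynamical system in the region $V_i$:\footnote{The local update displayed in
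\cite{becker2023} omits the factor $\eta_d$ on the kernel terms. This is a
misprint: the factor appears in the global update there and in the local update
of \cite{becker2022}.}
\begin{subequations}\label{eq:local}
\begin{align}
 f_i^{t+1}&=(1-\lambda\eta_d)f_i^t\nonumber\\
 &\quad+\eta_d\Big(p_iK(\cdot,x_i)
   -\sum_{j\in\mathcal N_i}\pt_jK(\cdot,\xt_j^t)\Big),\label{eq:local-f}\\
 \xt_j^{t+1}&=\xt_j^t+\eta_g\pt_j\nabla f_i^t(\xt_j^t),
   \qquad j\in\mathcal N_i.\label{eq:local-x}
\end{align}
\end{subequations}
Isolation is used only to derive \eqref{eq:local}. The results below hold for
this system with any smooth kernel satisfying \eqref{eq:kernel}.

\subsection{Main result}

Place every generated point of the region at the true point, $\xt_j^*=x_i$.
Then \eqref{eq:local-f} has the unique fixed point
\begin{equation}\label{eq:fstar}
 f_i^*=\frac{\Delta_i}{\lambda}K(\cdot,x_i),\qquad
 \Delta_i:=p_i-\sum_{j\in\mathcal N_i}\pt_j .
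\end{equation}
By \eqref{eq:kernel} we have $\nabla f_i^*(x_i)=0$, so this is an equilibrium
of \eqref{eq:local}. Let $J_i^*$ be the Jacobian (Fr\'echet derivative) of the
update map there, and let $\rhomax$ be its spectral radius. Spectra are taken
over $\mathbb C$.

\begin{theorem}[{\cite[Theorem~1]{becker2023}}]\label{thm:main}
Let $K$ be smooth and satisfy \eqref{eq:kernel}. Suppose that $V_i$ contains
$n:=|\mathcal N_i|\ge1$ generated points, each of mass $\pt$. Put
$\mu:=\eta_g/\eta_d$ and
\begin{equation}\label{eq:abc}
 a:=\lambda,\quad b:=\frac{\mu\pt\Delta_i}{\lambda\sigma^2},\quad
 c:=\frac{\mu\pt p_i}{\sigma^2},\quad m:=\frac{a+b}{2}.
\end{equation}
With $\nu_\pm:=m\pm\sqrt{m^2-c}$, the spectrum of $J_i^*$ consists exactly of
the numbers $1-\eta_d\nu$ with
\begin{equation}\label{eq:nu}
 \nu\in\begin{cases}
  \{a,\,b,\,\nu_+,\,\nu_-\}&\text{if } n>1,\\
  \{a,\,\nu_+,\,\nu_-\}&\text{if } n=1,
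 \end{cases}
\end{equation}
and each of these numbers is an eigenvalue.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It places no restriction on the sign
of $\Delta_i$, the step sizes or the dimension of $\Hilbert_i$, and the values
in \eqref{eq:nu} may coincide.

\subsection{Selecting the step size}

Theorem~\ref{thm:main} determines when the linearized system is asymptotically
stable.

\begin{corollary}\label{cor:step}
Assume the hypotheses of Theorem~\ref{thm:main}. If $n>1$, then $\rhomax<1$ if
and only if $b>0$ and
\begin{equation}\label{eq:step-many}
 \eta_d<\min\Big\{\frac2a,\ \frac2b,\ \frac{a+b}{c}\Big\}.
\end{equation}
If $n=1$, then $\rhomax<1$ if and only if $a+b>0$ and
\begin{equation}\label{eq:step-one}
 \eta_d<\begin{cases}
  \min\{2/a,\ (a+b)/c\}&\text{if } m^2<c,\\
  \min\{2/a,\ 2/\nu_+\}&\text{if } m^2\ge c.
 \end{cases}
\end{equation}
\end{corollary}

The bound \eqref{eq:step-many} is that of \cite[Corollary~1]{becker2023}. For
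$n=1$, that corollary uses the first line of \eqref{eq:step-one} in all cases.
Section~\ref{sec:example} shows that the second line is needed.

\section{Convergence Rate and Kernel Width}

The proof of Theorem~\ref{thm:main} assigns a mode to each value in
\eqref{eq:nu}. The value $a$ belongs to perturbations of the discriminator with
zero slope at $x_i$. The value $b$ belongs to the spread of the generated
points about their mean. The pair $\nu_\pm$ belongs to the joint motion of the
slope and the mean.

\begin{remark}[Saturation with kernel width]
It is observed in \cite{becker2023} that tuning $\sigma$ cannot reduce
$\rhomax$ once the eigenvalue $1-\eta_d\lambda$ dominates. Equation
\eqref{eq:blocks} below shows that the block responsible lies entirely in the
discriminator. In the linearized system it has no influence on the generated
points, whose rates are determined by $b$ and $\nu_\pm$.
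\end{remark}

\section{Numerical Example}\label{sec:example}

Take $n=1$, $p_i=1/2$, $\pt=1/4$, $\lambda=\mu=1$ and $\sigma^2=1/96$. Then
$(a,b,c)=(1,6,12)$, so $\nu_-=3$ and $\nu_+=4$. The step size $\eta_d=0.55$ is
below $\min\{2/a,(a+b)/c\}=7/12$. Nevertheless the eigenvalues of $J_i^*$ are
$0.45$, $-0.65$ and $-1.2$, so $\rhomax>1$. The correct threshold, given by
\eqref{eq:step-one}, is $2/\nu_+=1/2$.

\section{Conclusion}

Near an isolated true point, linearized GDA with a kernel discriminator and
equal generated masses consists of $d$ copies of a damped Dirac-GAN together
with two scalar rescalings. The eigenvalue formula of \cite{becker2023} can be
read directly from this description.

\begin{thebibliography}{99}

\bibitem{becker2022}
E.~Becker, P.~Pandit, S.~Rangan, and A.~K. Fletcher.
Instability and local minima in GAN training with kernel discriminators.
In \emph{NeurIPS}, 2022. arXiv:2208.09938.

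\bibitem{becker2023}
E.~Becker, P.~Pandit, S.~Rangan, and A.~K. Fletcher.
Local convergence of gradient descent-ascent for training generative
adversarial networks. arXiv:2305.08277, 2023.

\bibitem{durr}
S.~Durr, Y.~Mroueh, Y.~Tu, and S.~Wang.
Effective dynamics of generative adversarial networks.
arXiv:2212.04580, 2022.

\bibitem{fischer}
B.~Fischer, A.~Ramage, D.~J. Silvester, and A.~J. Wathen.
Minimum residual methods for augmented systems.
\emph{BIT}, 38:527--543, 1998.

\bibitem{goodfellow}
I.~Goodfellow et al. Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem{mescheder}
L.~Mescheder, A.~Geiger, and S.~Nowozin.
Which training methods for GANs do actually converge?
In \emph{ICML}, 2018. arXiv:1801.04406.

\bibitem{nagarajan}
V.~Nagarajan and J.~Z. Kolter.
Gradient descent GAN optimization is locally stable.
In \emph{NeurIPS}, 2017. arXiv:1706.04156.

\bibitem{silvester}
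J.~R. Silvester. Determinants of block matrices.
\emph{The Mathematical Gazette}, 84:460--467, 2000.

\bibitem{steinwart}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem{xu}
K.~Xu, C.~Li, J.~Zhu, and B.~Zhang.
Understanding and stabilizing GANs' training dynamics using control theory.
In \emph{ICML}, 2020. arXiv:1909.13188.

\bibitem{xue}
G.~Xue and J.~P. Bailey.
From scalar games to unconstrained network zero-sum games: Transfer principles
for gradient-based learning. arXiv:2610.42087, 2026.

\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Linearization:}
For $v\in\Real^d$, let
$k_v:=\frac{d}{ds}K(\cdot,x_i+sv)\big|_{s=0}\in\Hilbert_i$, which is linear in
$v$. By \eqref{eq:kernel} and \eqref{eq:fstar},
\begin{equation}\label{eq:derivs}
 \nabla k_v(x_i)=\frac{v}{\sigma^2},\qquad
 \nabla^2f_i^*(x_i)=-\frac{\Delta_i}{\lambda\sigma^2}I_d .
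\end{equation}
Write $f_i=f_i^*+g$ and $\xt_j=x_i+u_j$, and let $\bar u$ be the mean of the
$u_j$. To first order, $K(\cdot,\xt_j)$ changes by $k_{u_j}$, and
$\nabla f_i(\xt_j)$ changes by $\nabla g(x_i)+\nabla^2f_i^*(x_i)u_j$. Hence
\eqref{eq:local} gives $J_i^*=I-\eta_dA$, where
\begin{equation}\label{eq:A}
 A(g,u)=\Big(ag+n\pt\,k_{\bar u},\ \
 \big(bu_j-\mu\pt\,\nabla g(x_i)\big)_{j\in\mathcal N_i}\Big).
\end{equation}

\textbf{Separating the slope and the mean:}
Set $v:=\sigma^2\nabla g(x_i)$. By \eqref{eq:derivs}, there are unique
decompositions
\[
 g=k_v+h\quad\text{with }\nabla h(x_i)=0,\qquad\qquad
 u_j=\bar u+w_j\quad\text{with }\textstyle\sum_jw_j=0 .
\]
In the coordinates $(h,w,v,\bar u)$, equation \eqref{eq:A} reads
\begin{equation}\label{eq:blocks}
 h\mapsto ah,\qquad w\mapsto bw,\qquad
 \begin{pmatrix}v\\ \bar u\end{pmatrix}\mapsto
 \begin{pmatrix}a&n\pt\\ -\mu\pt/\sigma^2&b\end{pmatrix}
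 \begin{pmatrix}v\\ \bar u\end{pmatrix}.
\end{equation}
The $2\times2$ matrix, which acts on each of the $d$ components separately, has
trace $a+b=2m$ and determinant $\mu\pt(\Delta_i+n\pt)/\sigma^2=c$. Its
eigenvalues are therefore $\nu_\pm$. The $h$-space is nonzero, because it
contains $K(\cdot,x_i)$, which has zero gradient and nonzero Hessian at $x_i$.
The $w$-space is nonzero exactly when $n>1$. So the spectrum of $A$ is the set
\eqref{eq:nu}, and it consists of eigenvalues. \hfill$\square$

\begin{remark}[Existence of the Jacobian]
The statement of the theorem presupposes that the update map is differentiable.
This is a consequence of the standard fact that a smooth kernel has a smooth
feature map \cite[Sec.~4.3]{steinwart}, whose proof we recall for completeness.

Suppose $\psi:V_i\to\Hilbert_i$ has a smooth Gram function
$G(x,y)=\langle\psi(x),\psi(y)\rangle$. Then $\psi$ is continuous. The
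quotients $q_s=(\psi(x+se_l)-\psi(x))/s$ satisfy
$\langle q_s,q_r\rangle\to\partial_{x_l}\partial_{y_l}G(x,x)$ as $s,r\to0$, so
$\|q_s-q_r\|\to0$. Thus $\partial_l\psi$ exists in $\Hilbert_i$, and its Gram
function $\partial_{x_l}\partial_{y_l}G$ is again smooth. By induction, $\psi$
is smooth.

Taking $\psi(x)=K(\cdot,x)$ shows that $k_v\in\Hilbert_i$, and that
$\partial_lf(x)=\langle f,\partial_l\psi(x)\rangle$ is bounded linear in $f$
and smooth in $(f,x)$. Hence the update map is smooth, and the change of
coordinates above is bounded with bounded inverse.
\end{remark}

\section{Proof of Corollary~\ref{cor:step}}

The inequality $|1-\eta_d\nu|<1$ holds if and only if
$\operatorname{Re}\nu>0$ and $\eta_d<2\operatorname{Re}\nu/|\nu|^2$. Since
$\nu_+\nu_-=c>0$ and $\nu_++\nu_-=a+b$, both of $\nu_\pm$ have positive real
part exactly when $a+b>0$. In that case they impose the bound $\eta_d<(a+b)/c$
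if they are nonreal, and $\eta_d<2/\nu_+$ if they are real. The value $a$
imposes $\eta_d<2/a$. When $n>1$, the value $b$ imposes $b>0$ and
$\eta_d<2/b$. This proves the corollary for $n=1$, and for $n>1$ when $m^2<c$.

It remains to treat $n>1$ with $b>0$ and real $\nu_\pm$. Since
$(\nu_\pm-a)(\nu_\pm-b)=ab-c=-n\mu\pt^2/\sigma^2<0$, both roots lie strictly
between $a$ and $b$. Therefore
\[
 \frac{a+b}{c}=\frac1{\nu_+}+\frac1{\nu_-}\ \ge\ \frac2{\nu_+}
 \ >\ \min\Big\{\frac2a,\frac2b\Big\}.
\]
Replacing $2/\nu_+$ by $(a+b)/c$ thus leaves the minimum of the three bounds
unchanged, which gives \eqref{eq:step-many}. \hfill$\square$

\end{document}
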